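# Exact Rate Thresholds for Multivariate Algebraic Soft-Decision Decoding on Additive Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate threshold of multivariate Algebraic Soft-Decision Decoding (ASD) of Parvaresh-Vardy codes with $M\ge2$ components in a memoryless additive-noise channel. Below the threshold, bounded multiplicities suffice. Above it, the transmitted codeword is missing from the list with probability tending to one, for every multiplicity assignment that is the same in all $n$ positions and is bounded by $n^c$, $c<1/(2M+2)$. This converse concerns the algorithm itself, not a sufficient condition for its success.

Unlike the estimate of Duggan and Barg, the threshold depends on the geometry of the error values. For $M=2$ and $\ell$ random error values over a large prime field, the value of $k/n$ up to which all error patterns are corrected tends to $1,\frac35,\frac12,\frac7{15},\frac{47}{115},\frac{31}{82},\frac{571}{1615}$ for $\ell=2,\dots,8$. For $\ell\ge9$ it tends to $\ell^{-1/2}$; this relies on the recent proof of Nagata's conjecture. For the errors of norm one in $\mathbb F_{q^2}$, $q\ge3$, it exceeds $1/3$, while the earlier estimate tends to zero.

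## I. Introduction

Interpolation decoders of Reed-Solomon (RS) codes construct a polynomial with prescribed multiple zeros and read a list of codewords from its factors. Guruswami and Sudan [1] placed the zeros at the received symbols, and Koetter and Vardy [2] distributed them according to the channel probabilities. Parvaresh and Vardy [3] introduced codes whose symbols are the values of $M$ related polynomials of degree less than $k$. These PV codes are decoded by interpolation in $M+1$ variables, and the decoder also accepts soft information [4].

Duggan and Barg [5] analyzed such Algebraic Soft-Decision Decoding (ASD) for additive noise. They estimated its error radius, observed that at low rates the transmitted codeword is on the list for *every* error pattern, and extended the estimate to PV codes. Their argument compares the score of the codeword with a degree found by counting unknowns and constraints. With the best multiplicities, this count guarantees reliable list decoding when
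$$k/n<\sum_a p(a)^{1+1/M},$$
where $p$ is the noise distribution. If the noise takes $\ell$ values, it guarantees zero list-decoding error when $k/n<\ell^{-1/M}$. We call these the counting bounds.

The optimizations of multiplicities in [2], [6], [7], [8] also refer to the score condition, which is only sufficient. Exact feasibility of bivariate interpolation on prescribed lists is studied in [9], and limits on the list size of RS codes are proved in [10], [11]. These works do not determine when the multivariate algorithm fails.

This paper finds how far the counting bounds can be improved. In Section III we restrict interpolation to translation-invariant spaces of polynomials and obtain a threshold $\rho^*$ that depends on the position of the error values in affine $M$-space. In Section IV we prove that ASD fails above $\rho^*$. The proof assumes, as in [5], that one multiplicity rule serves all positions, and it allows multiplicities up to a small power of $n$.

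In Section V we evaluate the threshold. For $M=2$ we obtain a closed formula when the errors lie on a suitable plane curve, and the gain over the counting bound can then be an unbounded factor. Together with Nagata's inequality, recently proved in [12] (see also [13]), the formula gives the zero-error threshold for any number of error values in general position. We also show that the PV radius is the limit of ASD on the symmetric channel.

Our converse is a statement about ASD and not about all decoders. Over prime fields, the hidden-derivative algorithms [14], [15] reach list-decoding capacity for RS codes, also with input lists of bounded size. They do not cover error alphabets as large as that of Example 3 below.

## II. Decoding of PV Codes

### A. Notation

Let $F$ be the algebraic closure of $\mathbb F_q$, let $M\ge2$, and write $Y=(Y_1,\dots,Y_M)$. We identify $\mathbb F_{q^M}$ with $\mathbb F_q^M$. The multiplicity of a polynomial $w$ at a point $a$ is $\operatorname{mult}_aw$, and $z_+=\max(z,0)$. All derivatives are Hasse derivatives.

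Fix distinct $x_1,\dots,x_n\in\mathbb F_q$, an irreducible $\Phi\in\mathbb F_q[X]$ of degree $k$ with $2\le k\le n$, and exponents $1=\kappa_1<\dots<\kappa_M$.

**Definition 1.** The PV code maps a message $f\in\mathbb F_q[X]$, $\deg f<k$, to the codeword $(\mathbf f(x_1),\dots,\mathbf f(x_n))$, where $\mathbf f=(f^{\kappa_1},\dots,f^{\kappa_M})\bmod\Phi$.

The rate is $R=k/(Mn)$. It is more convenient to work with
$$\rho=(k-1)/n=MR-1/n .$$
The received symbols are $y_i=\mathbf f(x_i)+e_i$. In the memoryless channel, the errors $e_i$ are independent with distribution $p$.

### B. The Multivariate ASD Algorithm

A *multiplicity assignment* is a function $m:\mathbb F_q^M\to\mathbb Z_{\ge0}$. Put $\lambda=\max m$. The assignment of [5] is a rounded multiple of $p$, but we allow any $m$.

The decoder finds a nonzero $Q\in\mathbb F_q[X,Y]$ of least $(1,k-1,\dots,k-1)$-weighted degree that has multiplicity at least $m(a)$ at $(x_i,y_i-a)$ for all $i$ and $a$. It lists the messages with
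$$Q(X,\mathbf f(X))\equiv0\pmod\Phi .$$

Since $\prod_i(X-x_i)^\lambda$ meets the constraints, the $Y$-degree of $Q$ is at most $L=\lfloor\lambda/\rho\rfloor$. By minimality, $\Phi\nmid Q$. If $\kappa_{j+1}>L\kappa_j$ for all $j$, the list is therefore the set of roots of the nonzero polynomial $Q(X,T^{\kappa_1},\dots,T^{\kappa_M})$ over $\mathbb F_q[X]/(\Phi)$, and it has at most $L\kappa_M$ entries [3]. The exponents play no further role.

### C. Weights and Invariant Spaces

A *weight* on a finite-dimensional space $V$ is a function $v:V\setminus\{0\}\to[0,\infty)$ such that every set $V_{v\le\tau}=\{w:v(w)\le\tau\}\cup\{0\}$ is a subspace. For a subspace $W$, put
$$v(W)=\int_0^\infty\dim\big(W/(W\cap V_{v\le\tau})\big)\,d\tau .$$
A basis of $W$ is *adapted* to $v$ if it contains a basis of each $W\cap V_{v\le\tau}$. For instance, total degree is a weight, and $\deg W$ is the sum of the degrees in an adapted basis. We use the following standard linear algebra.

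* **(W1)** The sum of $v$ over a basis of $W$ is at least $v(W)$, with equality for adapted bases. Any two chains of subspaces have a common adapted basis.
* **(W2)** We have $v(W+W')+v(W\cap W')\le v(W)+v(W')$. If $W\subseteq W'$, then $0\le v(W')-v(W)\le(\max v)\dim(W'/W)$.
* **(W3)** Weights on several spaces induce a weight on their tensor product: products of adapted bases are adapted, and the weights add. The antisymmetrized product of a basis of $W$ has weight $v(W)$. Equivalently, in an adapted basis of $V$, the number $v(W)$ is the largest sum $v(T)=\sum_{b\in T}v(b)$ over sets $T$ that index a nonzero maximal minor of $W$.

An assignment $m$ defines integer weights on polynomials $w\in F[Y]$ by
$$v_m(w)=\max_a\big(m(a)-\operatorname{mult}_aw\big)_+,\qquad v_{m,e}(w)=v_m\big(w(Y-e)\big).$$

In the analysis we replace $Q$ by $Q(X,\mathbf f(X)-Y)$, where $f$ is the transmitted message. This preserves the weighted degree and moves the interpolation points to $(x_i,a-e_i)$. The constraints become
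$$Q=\sum_j(X-x_i)^jQ_{ij}(Y),\qquad v_{m,e_i}(Q_{ij})\le j\quad\text{whenever }Q_{ij}\ne0. \tag{1}$$
The transmitted codeword is on the list exactly when $\Phi\mid Q(X,0)$.

**Definition 2.** A nonzero finite-dimensional space $W\subset F[Y]$ is *invariant* if $w(Y+t)\in W$ for all $w\in W$ and $t\in F^M$.

Equivalently, $W$ is closed under derivatives. In particular, $1\in W$. By interpolation in $t$, it suffices to check translations over a finite field whose size exceeds the degrees in $W$.

**Lemma 1.** For every invariant $W$ and every error vector, the decoder's polynomial has weighted degree at most
$$n\,\frac{\rho\deg W+v_m(W)}{\dim W}.$$

*Proof.* Let $\Delta$ be the integer part of this number, and look for $Q$ in $W[X]$. Position $i$ imposes at most $v_{m,e_i}(W)=v_m(W)$ linear constraints. The number of unknowns is at least $(\Delta+1)\dim W-(k-1)\deg W$, which exceeds $nv_m(W)$. So there is a solution over $F$ of weighted degree at most $\Delta$. The system (1) is linear over $\mathbb F_q$, so there is also one over $\mathbb F_q$. ∎

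## III. ASD Error Correction Performance

### A. Setting

Let $\mathcal P$ be a nonempty closed convex set of distributions on $\mathbb F_q^M$. Write $\langle p,m\rangle=\sum_ap(a)m(a)$ and $m(\mathcal P)=\min_{p\in\mathcal P}\langle p,m\rangle$.

**Definition 3.** The *threshold* of $\mathcal P$ is
$$\rho^*(\mathcal P)=\sup_{m,W}\frac{m(\mathcal P)\dim W-v_m(W)}{\deg W}, \tag{2}$$
where $m$ ranges over assignments and $W$ over invariant spaces of dimension at least 2.

Taking $m=0$ shows that $\rho^*\ge0$. We may assume that $m$ vanishes outside the supports of the distributions, so $\rho^*$ does not change when $\mathbb F_q$ is extended. Three choices of $\mathcal P$ correspond to the three questions studied in [5].

* A single distribution gives the threshold $\rho^*(p)$ of a memoryless channel.
* All distributions on a set $E$ give the *zero-error threshold* $\rho_0(E)$.
* The distributions on $E$ with $p(0)\ge1-t/n$ govern the correction of $t$ errors with values in $E$.

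For $W=F[Y]_{\le L}$ we have $\dim W\sim L^M/M!$ and $\deg W\sim ML^{M+1}/(M+1)!$. Also $v_m(W)\le\sum_a\binom{m(a)+M}{M+1}$. The choice $m=\lfloor Lp^{1/M}\rfloor$ with $L\to\infty$ recovers the counting bound
$$\rho^*(p)\ge\sum_ap(a)^{1+1/M}. \tag{3}$$

### B. Rates Below the Threshold

**Theorem 1.** Let $0<\rho_1<\rho^*(\mathcal P)$. There are an assignment $m$ and a number $\epsilon>0$, depending only on $\mathcal P$ and $\rho_1$, with the following property. For every PV code with $\rho\le\rho_1$, the transmitted codeword is on the list whenever the empirical distribution of the errors lies in $\mathcal P$. In a memoryless channel with $p\in\mathcal P$, it is on the list with probability at least $1-\exp(-2n\epsilon^2/\lambda^2)$.

*Proof.* By (2), we can choose $m$, $W$ and $\epsilon$ so that
$$\rho_1\deg W+v_m(W)<(m(\mathcal P)-\epsilon)\dim W.$$
By Lemma 1, $Q(X,0)$ has degree less than $n(m(\mathcal P)-\epsilon)$. It vanishes to order at least $m(e_i)$ at $x_i$. Hence it is zero whenever $\sum_im(e_i)\ge n(m(\mathcal P)-\epsilon)$. This proves the first claim, and Hoeffding's inequality gives the second. ∎

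### C. When the Counting Bound Is Exact

Let $|E|=\ell$, and let $p_E$ be uniform on $E$. Denote by $\operatorname{ord}_Ew$ and $\operatorname{av}_Ew$ the minimum and the average of $\operatorname{mult}_aw$ over $a\in E$. Put $W(j)=\{w\in W:\operatorname{ord}_Ew\ge j\}$.

For the zero-error threshold, replacing $m$ by its minimum on $E$, and by zero elsewhere, cannot decrease the ratio in (2). Therefore
$$\rho_0(E)=\sup_W\frac{\sum_{j\ge1}\dim W(j)}{\deg W}. \tag{4}$$
For random errors, take a basis $(w_j)$ of $W$ adapted to both $\deg$ and $v_m$. Averaging $v_m(w)\ge m(a)-\operatorname{mult}_aw$ over $E$ gives
$$\langle p_E,m\rangle\dim W-v_m(W)\le\sum_j\operatorname{av}_Ew_j. \tag{5}$$

**Theorem 2.** Let $\beta=\ell^{-1/M}$. If
$$\operatorname{av}_Ew\le\beta\deg w\quad\text{for all nonzero }w\in F[Y], \tag{6}$$
then $\rho_0(E)=\rho^*(p_E)=\beta$. Otherwise, $\rho^*(p_E)\ge\rho_0(E)>\beta$.

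*Proof.* The inequality $\rho_0(E)\le\rho^*(p_E)$ follows from (2). Under (6), inequality (5) gives $\rho^*(p_E)\le\beta$.

Now take $W=F[Y]_{\le L}$ with $L\to\infty$. For $j=zL$, $0<z\le\beta$, counting constraints gives
$$\dim W(j)\ge\frac{L^M}{M!}\big(1-\ell z^M-o(1)\big).$$
Since $\int_0^\beta(1-\ell z^M)\,dz=\beta M/(M+1)$, formula (4) yields $\rho_0(E)\ge\beta$.

Suppose that a polynomial $P$ of degree $d$ with multiplicities $\nu_a$ violates (6). For small $\sigma>0$ and $z$ near $\beta$, count only the multiples of $P^{\lfloor\sigma L\rfloor}$. This replaces $1-\ell z^M$ by
$$(1-\sigma d)^M-\sum_{a\in E}(z-\sigma\nu_a)^M .$$
The derivative in $\sigma$ at $(\sigma,z)=(0,\beta)$ is $M(\beta^{-1}\operatorname{av}_EP-d)>0$. Thus the integrand can be increased by a fixed amount on an interval, and $\rho_0(E)>\beta$. ∎

For $M=2$, condition (6) is Nagata's inequality for the points of $E$. For a grid $E=S^M$, it is the Schwartz-Zippel lemma with multiplicities [16, Lemma 8].

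**Example 1.** In the typewriter channel of [5], the noise takes two values. These lie on a hyperplane $P=0$. The space spanned by $1$ and $P$ is invariant, so (4) gives $\rho_0(E)\ge1$. Thus trivariate ASD corrects all error patterns at every rate $R<1/2$. The counting bound stops at $R\approx0.354$.

## IV. ASD Probability of Error Above the Threshold

We first express the least degree in a random interpolation problem through subspaces that do not depend on the noise. We then show that, above the threshold, the best such subspace is invariant.

### A. General Form

Let $V$ be a finite-dimensional $F$-space with a weight $u$ and integer weights $v_1,\dots,v_n$. Let $x_1,\dots,x_n\in F$ be distinct. Define $\Lambda$ as the set of $Q\in V[X]$ whose coefficient of $(X-x_i)^j$ lies in $V_{v_i\le j}$ for all $i,j$. In a basis adapted to $v_i$, the $i$th condition says that the $b$-coordinate of $Q$ is divisible by $(X-x_i)^{v_i(b)}$. For $Q=\sum_jQ_jX^j$, put
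$$\|Q\|_u=\max_{j:\,Q_j\ne0}\big(j+nu(Q_j)\big).$$

For an $F(X)$-subspace $\mathcal W$ of $V\otimes F(X)$, let $\mathcal W(x)\subseteq V$ be the set of values at $x$ of the elements of $\mathcal W\cap V[X]$. This module is a direct summand of $V[X]$, so $\dim\mathcal W(x)=\dim\mathcal W$.

**Lemma 2.** Let $Q_1,\dots,Q_r\in\Lambda$ be a basis of $\mathcal W$.

(a) We have
$$\sum_j\|Q_j\|_u\ge\sum_{i=1}^n\big[u(\mathcal W(x_i))+v_i(\mathcal W(x_i))\big]. \tag{7}$$

(b) Let the $x_i$ be the evaluation points of the code, $V=F[Y]_{\le L}$, $u_0=\rho\deg$ and $u=\max(u_0,h)$, where $0<h\le\rho$. If $\Phi$ divides every $Q_j(X,0)$, then (7) holds with $\|Q_j\|_{u_0}$ on the left.

*Proof.* Let $\omega$ be the exterior product of a basis of $\mathcal W\cap V[X]$. For every $x\in F$, its value $\omega(x)$ is nonzero and represents $\mathcal W(x)$. We have $Q_1\wedge\dots\wedge Q_r=g\omega$ with $g\in F[X]$.

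In a basis adapted to $v_i$, the minor $g\omega_T$ is divisible by $(X-x_i)^{v_i(T)}$. By (W3), some $T$ has $\omega_T(x_i)\ne0$ and $v_i(T)=v_i(\mathcal W(x_i))$. Thus $g$ vanishes at $x_i$ to order at least $v_i(\mathcal W(x_i))$.

In a basis adapted to $u$, the minor $g\omega_T$ has degree at most $\sum_j\|Q_j\|_u-nu(T)$. Hence
$$\sum_j\|Q_j\|_u\ge\deg g+nu(\mathcal W), \tag{8}$$
where $u(\mathcal W)=\max\{u(T):\omega_T\ne0\}$ is the weight of $\mathcal W$ over $F(X)$. Since $u(\mathcal W)\ge u(\mathcal W(x_i))$ for every $i$, part (a) follows.

For (b), use (8) with $u_0$. If $1\notin\mathcal W$, then $u(\mathcal W)=u_0(\mathcal W)$, and we are done. If $1\in\mathcal W$, then $u(\mathcal W)=u_0(\mathcal W)+h$. In this case every nonzero minor in the monomial basis involves the column of constant terms. So $\Phi$ divides all the $g\omega_T$, and hence divides $g$. As $\Phi(x_i)\ne0$, the lower bound on $\deg g$ increases by $k\ge nh$. ∎

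Now let $t$ be a random variable with finitely many values, each of which determines an integer weight $v_t\le\lambda$ on $V$. Define the *slope* of a nonzero subspace $W$ as
$$\frac{u(W)+\mathbb E\,v_t(W)}{\dim W}.$$
Slopes take finitely many values. Let $\mu(V)$ be the least of them.

The next proof borrows the leave-one-out method of learning theory [17] and the form of the differential inequality in [18].

**Lemma 3.** Let $v_i=v_{t_i}$, where the $t_i$ are independent copies of $t$, and let $0<\epsilon\le2\lambda$. The probability that $\Lambda$ contains a nonzero $Q$ with $\|Q\|_u\le n(\mu(V)-\epsilon)$ is at most
$$\dim V\cdot\exp\big(-n\epsilon^2/(4\lambda^2)\big).$$
In the setting of Lemma 2(b), the same bound holds for the existence of a nonzero $Q\in\Lambda$ with $\Phi\mid Q(X,0)$ and $\|Q\|_{u_0}\le n(\mu(V)-\epsilon)$. Here slopes are still computed with $u$.

*Proof.* Write $\mu=\mu(V)$. In either case, let $\mathcal W_\tau$ be the $F(X)$-span of the admissible $Q$ of norm at most $\tau$, and let $r(\tau)$ be its dimension. Put $\tau_j=\min\{\tau:r(\tau)\ge j\}$ for $1\le j\le\dim V$. A greedy choice gives independent admissible $Q_j$ of norm $\tau_j$, and those with $\tau_j\le\tau$ span $\mathcal W_\tau$.

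Let $\eta_i(W)=\mathbb E_t\,v_t(W)-v_{t_i}(W)$. Lemma 2 and the definition of $\mu$ give
$$\sum_{\tau_j\le\tau}(n\mu-\tau_j)\le\sum_i\eta_i(\mathcal W_\tau(x_i)).$$

Define $\mathcal W^i_\tau$ like $\mathcal W_\tau$, but without the condition at $x_i$. This space is independent of $t_i$, so $\mathbb E\,\eta_i(\mathcal W_\tau^i(x_i))=0$. Multiplication by $(X-x_i)^\lambda$ restores the missing condition, so
$$\mathcal W_\tau\subseteq\mathcal W^i_\tau\subseteq\mathcal W_{\tau+\lambda}.$$
By (W2),
$$\eta_i(\mathcal W_\tau(x_i))\le\eta_i(\mathcal W^i_\tau(x_i))+\lambda\big(r(\tau+\lambda)-r(\tau)\big).$$
Consequently,
$$\mathbb E\sum_{\tau_j\le\tau}(n\mu-\tau_j)\le n\lambda\,\mathbb E\big[r(\tau+\lambda)-r(\tau)\big].$$

Multiply by $se^{s(n\mu-\tau)}$, where $s>0$, and integrate over $\tau\in\mathbb R$. For $\Psi(s)=\mathbb E\sum_je^{s(n\mu-\tau_j)}$, the result is
$$\Psi'(s)\le n\lambda(e^{s\lambda}-1)\Psi(s).$$
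Since $\Psi(0)=\dim V$, for $s\lambda\le1$ we obtain
$$\Psi(s)\le\dim V\cdot e^{n(e^{s\lambda}-1-s\lambda)}\le\dim V\cdot e^{ns^2\lambda^2}.$$
Finally, $\Pr\{\tau_1\le n(\mu-\epsilon)\}\le e^{-sn\epsilon}\Psi(s)$. Take $s=\epsilon/(2\lambda^2)$. ∎

The following lemma is a form of the tensor product theorem of Faltings and Wüstholz [19]; see also [20]. We include a proof, valid in every characteristic, that follows their idea of passing to bundles on a curve.

**Lemma 4.** Let each of $V_1,\dots,V_s$ carry weights $u$ and $v_t$ as above, with the same random variable $t$. Every nonzero $\Omega\in V_1\otimes\dots\otimes V_s$ satisfies
$$u(\Omega)+\mathbb E\,v_t(\Omega)\ge\sum_l\mu(V_l).$$

*Proof.* Fix a small $\epsilon>0$, and take any $n$ distinct points of $F$ with $n$ large. By Lemma 3 and the law of large numbers, we can choose $t_1,\dots,t_n$ with two properties. First, all nonzero elements of the module $\Lambda_l\subseteq V_l[X]$ have norm at least $n(\mu(V_l)-\epsilon)$, for every $l$. Second, $\sum_iv_{t_i}(\Omega)\le n(\mathbb E\,v_t(\Omega)+\epsilon)$.

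Order a $u$-adapted basis of each $V_l$. The leading position of a vector is the last coordinate at which its norm is attained. Each $\Lambda_l$ has a basis with distinct leading positions, known as a weak Popov basis [21]. Under tensor products of these basis vectors, norms add and leading positions remain distinct in the lexicographic order. Leading terms therefore cannot cancel, and every nonzero element of $\bigotimes_l\Lambda_l$ has norm at least $n\sum_l(\mu(V_l)-\epsilon)$.

Locally at $x_i$, the module $\Lambda_l$ is generated by the vectors $(X-x_i)^{v_{t_i}(b)}b$, with $b$ in an adapted basis. At other points it agrees with $V_l[X]$. Hence $\prod_i(X-x_i)^{v_{t_i}(\Omega)}\,\Omega$ lies in $\bigotimes_l\Lambda_l$. Its norm is at most $n(u(\Omega)+\mathbb E\,v_t(\Omega)+\epsilon)$. Let $\epsilon\to0$. ∎

### B. Invariant Spaces Are Optimal

Suppose that $h=\rho-\rho^*(\mathcal P)>0$, and fix an assignment $m$. Let $V=F[Y]_{\le L}$ and $u=\max(\rho\deg,h)$. Put
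$$\mu_0=\min_{W\subseteq V\text{ invariant}}\frac{u(W)+v_m(W)}{\dim W}. \tag{9}$$

The cost $v_{m,e}(W)$ of a non-invariant space depends on the error $e$. We will treat this dependence as a new multiplicity assignment and apply (2) to it.

**Lemma 5.** There is a $p\in\mathcal P$ such that every subspace $W\subseteq V$ satisfies
$$u(W)+\sum_ep(e)\,v_{m,e}(W)\ge\mu_0\dim W .$$

*Proof.* The vectors $\big(u(W)+v_{m,e}(W)-\mu_0\dim W\big)_e$ form a finite set. If the lemma fails, the minimax theorem gives a convex combination of them whose inner product with every $p\in\mathcal P$ is negative. By compactness, its coefficients may be taken rational. Clearing denominators gives a list of nonzero subspaces, possibly with repetitions.

Let $r$ be the sum of their dimensions. Let $\Omega\in V^{\otimes r}$ be the product of their antisymmetrized bases, and put $c(e)=v_{m,e}(\Omega)$. By (W3),
$$u(\Omega)+\max_{p\in\mathcal P}\langle p,c\rangle<r\mu_0. \tag{10}$$

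Since $c\le r\lambda$, the function $g=r\lambda-c$ is a multiplicity assignment. Let $U=F[Z]_{\le rL}$, where $Z=(Z_1,\dots,Z_M)$. On $U$, take $u=\rho^*(\mathcal P)\deg$ and use the weights $v_{g,t}$. On $V$, use the weights $v_{m,t}$. Here $t$ is uniform on $\mathbb F_{q'}^M$, for a finite subfield of $F$ of size $q'>rL$.

*The least slopes.* By (W2), the sum of two subspaces of least slope again has least slope. So each of $V$ and $U$ has a unique largest subspace of least slope. Translations by $\mathbb F_{q'}^M$ preserve slopes, and hence this subspace is invariant. Therefore
$$\mu(V)=\mu_0,\qquad\mu(U)\ge g(\mathcal P)=r\lambda-\max_{p\in\mathcal P}\langle p,c\rangle. \tag{11}$$
The inequality follows from (2) for invariant spaces of dimension at least 2. For the space of constants it follows from $v_g(1)=\max g$.

*A tensor of small weight.* Regard $\Omega$ as a polynomial in $r$ groups of variables, and put
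$$\widetilde\Omega=\Omega\big(Y^{(1)}-Z,\dots,Y^{(r)}-Z\big)\in V^{\otimes r}\otimes U .$$
The substitution replaces a monomial of degree $a$ in one group by terms of degree $a-b$ in that group and degree $b$ in $Z$. For $b\ge1$,
$$\max(\rho(a-b),h)+(\rho-h)b\le\rho a .$$
Thus $u(\widetilde\Omega)\le u(\Omega)$.

Next write $\widetilde\Omega=\sum_BB\otimes P_B(Z)$, where $B$ runs over a $v_m$-adapted basis of $V^{\otimes r}$. The value of $\widetilde\Omega$ at $Z=e$ has $v_m$-weight $c(e)$. Up to sign, the coefficient of $(Z-e)^\alpha$ is a sum of derivatives of that value of total order $|\alpha|$. A derivative of order $j$ raises $v_m$ by at most $j$, so this coefficient has weight at most $c(e)+|\alpha|$. It follows that
$$\operatorname{mult}_eP_B\ge v_m(B)-c(e)\quad\text{for all }e\in\mathbb F_q^M .$$
As $v_m(B)\le r\lambda$, this gives $v_g(P_B)\le r\lambda-v_m(B)$ for every nonzero $P_B$.

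So the weight of $\widetilde\Omega$ induced by $v_m$ and $v_g$ is at most $r\lambda$. The same bound holds for every $t$, because translating all variables simultaneously fixes $\widetilde\Omega$. Lemma 4 now yields
$$u(\Omega)+r\lambda\ge r\mu(V)+\mu(U).$$
By (11), this contradicts (10). ∎

### C. List-Decoding Probability of Error

**Theorem 3.** Consider a PV code with $h=\rho-\rho^*(\mathcal P)>0$. Let $m$ be any assignment with maximum $\lambda\ge1$, and let $N=\binom{\lfloor\lambda/\rho\rfloor+M}{M}$. There is a $p\in\mathcal P$ such that, in the memoryless channel with noise $p$,
$$\Pr\{\text{the transmitted codeword is on the list}\}\le N\exp\Big(-\frac{nh^2}{4\lambda^2N^2}\Big). \tag{12}$$
This holds for every message and every choice among the interpolation polynomials of least weighted degree.

*Proof.* An invariant space contains 1, so it satisfies $u(W)=\rho\deg W+h$. Apply Lemma 1 to the space attaining (9). For every error vector, the decoder's polynomial then satisfies
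$$\|Q\|_{u_0}\le n(\mu_0-h/N).$$
Take $p$ from Lemma 5, and use the random weight $v_{m,e}$ with $e\sim p$. Then $\mu(V)\ge\mu_0$, and $Q\in\Lambda$ by (1). Success requires $\Phi\mid Q(X,0)$. The second part of Lemma 3, with $\epsilon=h/N$, gives (12). ∎

For fixed $h$ and $M$, the bound tends to zero if $\lambda\le n^c$ with $c<1/(2M+2)$. Theorems 1 and 3 therefore match in this range.

They also match for worst-case errors. If $\mathcal P$ consists of all distributions on $E$ and the bound is below 1, some pattern in $E^n$ is not corrected. If $\mathcal P$ is further restricted by $p(0)\ge1-t/n$, a random pattern has weight at most $t$ with probability at least $1/2$. So a bound below $1/2$ yields an uncorrected pattern of weight at most $t$.

Theorems 5 and 6 of [5] are printed without a factor $(M+1)!$ that appears in the degree bound from which they are derived. Our comparisons include this factor. Theorems 2 and 3, applied to a grid, show that it cannot be omitted.

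## V. A Closer Look at the Threshold

Call a finite set $B\subset\mathbb Z_{\ge0}$ *closed* if $b\in B$ and $\binom b{b'}\ne0$ in $F$ imply $b'\in B$. The next lemma lets us treat all characteristics together.

**Lemma 6.** If $B\subseteq[0,J]$ is closed, then $2\sum_{b\in B}b\le J|B|$.

*Proof.* We may assume that $J$ is an integer. The span of the monomials $S^b$, $b\in B$, is preserved by $S\mapsto1-S$. Substitute $S=1/(1+T)$ and multiply by $(1+T)^J$. We find that the polynomials $(1+T)^{J-b}$ span the same space as the polynomials $T^b(1+T)^{J-b}$.

For the latter, the coefficients of $T^{b'}$, $b'\in B$, form a nonsingular triangular matrix. Hence the matrix $\big(\binom{J-b}{b'}\big)_{b,b'\in B}$ is nonsingular. A nonzero term of its determinant gives a permutation $\pi$ of $B$ with $\pi(b)\le J-b$. Sum over $b$. ∎

### A. Errors on a Plane Curve

Let $M=2$. We call $P\in F[Y_1,Y_2]$ of degree $d\ge1$ *transversal* if its leading form $P_0$ is a product of $d$ pairwise nonproportional linear forms.

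**Lemma 7.** Let $P$ be transversal, let $W$ be invariant, and let $(w_l)$ be a degree-adapted basis of $W$. If $P^{o_l}\mid w_l$ for all $l$, then $(2d-1)\sum_lo_l\le\deg W$.

*Proof.* The case $d=1$ is immediate, so let $d\ge2$. Let $G_s$ be the space of degree-$s$ components of the elements of $W$ of degree at most $s$. The leading forms of the $w_l$ of degree $s$ are a basis of $G_s$. Put
$$a(s,j)=\dim\frac{G_s\cap(P_0^j)}{G_s\cap(P_0^{j+1})}.$$
Then $\deg W=\sum_{s,j}s\,a(s,j)$ and $\sum_lo_l\le\sum_{s,j}j\,a(s,j)$. Also $a(s,j)=0$ unless $s\ge dj$.

Choose a direction $\xi$ with $P_0(\xi)\ne0$. Then $\partial_\xi P_0$ is coprime to $P_0$. For $i\le j$, the derivative of order $i$ in direction $\xi$ maps $G_s$ into $G_{s-i}$, and it sends $P_0^jw$ to
$$\binom jiP_0^{j-i}(\partial_\xi P_0)^i\,w\pmod{P_0^{j-i+1}}.$$
Thus $a(s,j)\le a(s-i,j-i)$ whenever $\binom ji\ne0$.

For integers $t\ge0$ and $c\ge1$, the set $B=\{j:a(t+j,j)\ge c\}$ is therefore closed and lies in $[0,t/(d-1)]$. Lemma 6 gives $\sum_{j\in B}(t+j)\ge(2d-1)\sum_{j\in B}j$. Sum over $t$ and $c$. ∎

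**Theorem 4.** Let $M=2$ and $|E|=\ell$. Let $P$ be transversal of degree $d$, with multiplicity exactly $\nu$ at every point of $E$. Suppose that $\ell\nu^2\ge d^2$ and that every irreducible factor $P'\in F[Y]$ of $P$ satisfies $\operatorname{av}_EP'=(\nu/d)\deg P'$. Then
$$\rho_0(E)=\frac{\ell\nu^2+d(d-1)}{(2d-1)\,\ell\nu}. \tag{13}$$
If $P$ is irreducible over $F$, then $\rho^*(p_E)$ has the same value.

*Proof. Upper bound.* Write a nonzero polynomial as $w=P^ow'$ with $P\nmid w'$. Since $P$ is squarefree, some irreducible factor $P'$ does not divide $w'$. Bézout's theorem gives
$$\ell\operatorname{av}_EP'\cdot\operatorname{ord}_Ew'\le\deg P'\deg w'.$$
Hence
$$\operatorname{ord}_Ew\le\frac d{\ell\nu}\deg w+\Big(\nu-\frac{d^2}{\ell\nu}\Big)o . \tag{14}$$
The coefficient of $o$ is nonnegative. Sum (14) over a basis adapted to both the degree and the chain $W(j)$. By Lemma 7, the ratio in (4) is at most
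$$\frac d{\ell\nu}+\frac1{2d-1}\Big(\nu-\frac{d^2}{\ell\nu}\Big),$$
which equals (13). If $P$ is irreducible, Bézout's theorem gives (14) with $\operatorname{av}_E$ in place of $\operatorname{ord}_E$. Then (5) bounds $\rho^*(p_E)$ in the same way.

*Lower bound.* For $d=1$, use the span of $1$ and $P$. For $d\ge2$, let $W_s$ consist of the $w$ such that
$$\deg_Tw(Y+T\xi)\le(d-1)s\quad\text{whenever }P_0(\xi)=0 .$$
This condition is preserved by translations. Moreover, $P\in W_1$ and $W_sW_{s'}\subseteq W_{s+s'}$.

The condition says that the component of $w$ of degree $(d-1)s+j$ is divisible by $P_0^j$, for every $j\ge0$. These components form a space of dimension $(d-1)(s-j)+1$ for $j\le s$, and they vanish for $j>s$. Components of lower degree are unrestricted. Put $\delta=d(d-1)$. Summation gives, as $s\to\infty$,
$$\dim W_s\sim\frac\delta2s^2,\qquad\deg W_s\sim\frac{\delta(2d-1)}6s^3 .$$

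Counting the elements of $P^iW_{s-i}$ that lie in $W_s(j)$, we find
$$\dim W_s(j)\ge\dim W_{s-i}-\ell\binom{j-\nu i+1}2\qquad(0\le i\le j/\nu\le s).$$
Let $z_0=\delta/(\ell\nu)$, so that $z_0<\nu$, and write $j=zs$. For $z\le z_0$, take $i=0$. For $z_0\le z\le\nu$, take $i=\lfloor(1-y)s\rfloor$ with $y=(\nu-z)/(\nu-z_0)$. In this range $j-\nu i=yz_0s+O(1)$. Thus, up to $o(1)$,
$$\frac2{s^3}\sum_j\dim W_s(j)\ \ge\int_0^{z_0}(\delta-\ell z^2)\,dz+(\delta-\ell z_0^2)\int_{z_0}^\nu y^2\,dz=\frac{\delta(\nu+z_0)}3 .$$
By (4), $\rho_0(E)\ge(\nu+z_0)/(2d-1)$, which is (13). ∎

**Example 2.** In the two-error channel of [5], the noise takes three values. Suppose that they are not collinear in $\mathbb F_q^2$, and let $P$ be the product of the sides of their triangle. Then $(d,\nu)=(3,2)$ and $\rho_0(E)=3/5$. The zero-error rate threshold of trivariate ASD is therefore exactly $R=3/10$.

**Example 3.** Let $E=\{z\in\mathbb F_{q^2}:z^{q+1}=1\}$, where $q\ge3$. These $q+1$ points lie on a smooth transversal conic, so
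$$\rho_0(E)=\rho^*(p_E)=\frac13+\frac2{3(q+1)} .$$
The counting bound is $(q+1)^{-1/2}$. The inclusions $P^jW_{s-j}\subseteq W_s(j)$ alone give a ratio tending to $1/3$ in (4), uniformly in $q$. Hence every rate $R<1/6$ is attained with multiplicities and list size independent of $q$.

### B. Error Values in General Position

Blow up complex projective $M$-space at $\ell$ very general points. Let $H$ be the hyperplane class and $D_1,\dots,D_\ell$ the exceptional divisors. The Seshadri constant of the points is the supremum of the $b$ for which $H-b\sum D_i$ is nef. We use the theorem that this constant equals $\ell^{-1/M}$ for $M=2$ and $\ell\ge10$ [12], and for $M\ge3$ and $\ell\ge\ell_0(M)$ [22].

**Corollary 1.** Fix $\ell\ge2$, let $E$ be a uniformly random $\ell$-subset of $\mathbb F_q^M$, and let $q\to\infty$ through primes. For $M=2$, the threshold $\rho_0(E)$ converges in probability to the following values.

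| $\ell$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|---|
| limit | $1$ | $\frac35$ | $\frac12$ | $\frac7{15}$ | $\frac{47}{115}$ | $\frac{31}{82}$ | $\frac{571}{1615}$ | $\ell^{-1/2}$ |

For $M\ge3$ and $\ell\ge\ell_0(M)$, it converges in probability to $\ell^{-1/M}$.

*Proof.* Let $M=2$ and $\ell\le9$. For general complex points, take the following curves. Those for $\ell=6,7,8$ are the classical exceptional curves of del Pezzo surfaces [23, Ch. IV].

| $\ell$ | irreducible components of $P$ | $(d,\nu)$ |
|---|---|---|
| 2 | a line | $(1,1)$ |
| 3 | three lines, each through two points | $(3,2)$ |
| 4, 5 | a smooth conic | $(2,1)$ |
| 6 | six conics, each through five points | $(12,5)$ |
| 7 | seven cubics, each double at one point and simple at the others | $(21,8)$ |
| 8 | eight sextics, each triple at one point and double at the others | $(48,17)$ |
| 9 | a smooth cubic | $(3,1)$ |

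A general line meets a reduced curve transversally. Hence, for general points, $P$ is transversal and all hypotheses of Theorem 4 hold.

The existence of such a $P$ is a constructible condition on the points, defined over $\mathbb Z$. So it holds over every field outside the zero set of one nonzero integer polynomial. Thus it holds with probability $1-O(1/q)$, and (13) gives the stated values.

In the remaining cases, fix a rational $b$ with $0<b<\ell^{-1/M}$. By [12], [22], the class $A=H-b\sum D_i$ is ample for very general complex points. Ampleness is open in families over $\mathbb Z$ [24, Thm. 4.7.1], so $A$ is ample for the points of $E$ with probability $1-O(1/q)$.

Intersecting $A^{M-1}$ with the strict transform of $w=0$ gives $\deg w\ge\ell b^{M-1}\operatorname{av}_Ew$. By Theorem 2 and (5),
$$\ell^{-1/M}\le\rho_0(E)\le\rho^*(p_E)\le\frac1{\ell b^{M-1}} .$$
Let $b\to\ell^{-1/M}$. ∎

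### C. The Symmetric Channel

**Proposition 1.** Suppose that each symbol is left intact with probability $\theta>0$ and is otherwise replaced by a uniformly random symbol. Then
$$\theta^{1+1/M}\le\rho^*(p)\le\theta^{1+1/M}+1/q .$$

*Proof.* The lower bound follows from (3). For the upper bound, let $W$ be invariant of dimension $r$. Let $\bar m$ be the average of $m$, and put $t=m(0)-\bar m$. Then $\langle p,m\rangle=\bar m+\theta t$.

The average multiplicity of $w$ on $\mathbb F_q^M$ is at most $\deg w/q$ [16, Lemma 8]. Together with $v_m(w)\ge m(0)-\operatorname{mult}_0w$, this gives
$$v_m(w)\ge\bar m+(t-\operatorname{mult}_0w)_+-\deg w/q .$$

Let $A$ be the set of exponents of the lowest monomials of elements of $W$, in graded lexicographic order. The numbers $|\alpha|$, $\alpha\in A$, are the multiplicities at 0 of a basis adapted to $\operatorname{mult}_0$. Put $G(z)=\sum_{\alpha\in A}(z-|\alpha|)_+$. By (W1), we have $\sum_{\alpha\in A}|\alpha|\le\deg W$ and
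$$r\langle p,m\rangle-v_m(W)\le r\theta t-G(t)+\deg W/q. \tag{15}$$

If $t\le0$, this suffices. Otherwise, note that $W$ is closed under derivatives, so the section of $A$ along any line parallel to an axis is a closed set. Apply Lemma 6 to these sections of $\{\alpha\in A:|\alpha|<z\}$, for noninteger $z>0$. For each coordinate $l$, it gives $\sum_{|\alpha|<z}\alpha_l\le G(z)$.

Summing over $l$ yields $zG'(z)\le(M+1)G(z)$, so $G(z)/z^{M+1}$ is nonincreasing. With $z=t\theta^{-1/M}\ge t$, we obtain
$$G(t)\ge\theta^{1+1/M}G(z)\ge\theta^{1+1/M}(rz-\deg W)=r\theta t-\theta^{1+1/M}\deg W .$$
Substitute this in (15). ∎

Thus, within the range of Theorem 3, no assignment asymptotically improves the PV radius $1-\rho^{M/(M+1)}$, even for random errors.

## VI. Conclusion

For multiplicity rules that are the same in all positions and grow at most as a small power of the length, formula (2) is the exact limit of multivariate ASD on additive channels. It governs reliable transmission, zero-error list decoding and the error radius. In the trivariate case with general error values, the zero-error counting bound can be improved exactly when $\ell\in\{2,3,5,6,7,8\}$. For errors on a conic, the improvement is an unbounded factor.

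We have not treated position-dependent rules or multiplicities beyond $n^{1/(2M+2)}$. It also remains to find closed forms of (2) for general nonuniform noise.
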